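# Lifetime of Unstable Plateaus in Neural Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scenario of Montanari and Wang, gradient descent on a two-layer network reaches a plateau after $O(1)$ steps, and much later leaves it along an outlier eigenvector of the Hessian. Their theory allows the bulk of the Hessian to be unstable on this plateau. We ask how long such a plateau can last.

Suppose that, $t$ steps after a Gaussian initialization, the Hessian has expansion rate $\Lambda>0$ per coordinate. We prove that gradient descent covers a path of length $\Omega(\Lambda)$ within $O(t/\Lambda+\Lambda^{-15})$ steps. The constants are independent of the dimension, no noise is injected, and the landscape need not be random. The order $t/\Lambda$ is optimal. For networks of any fixed width and any step size $\eta$, it follows that the limiting bulk lies in $[0,2/\eta]$ whenever the gradient decays faster than $1/t$. For general landscapes the rate $1/t$ is the exact borderline. The proof computes in two ways the information that a blurred trajectory carries about its initial condition.

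## 1 Introduction

Training curves of neural networks are often flat for long stretches. In grokking [PBE+22], the flat stretch lasts far longer than the time needed to reach it. It is natural to ask what the length of a plateau reveals about the curvature underneath.

Montanari and Wang [MW26] give a setting in which this can be made precise. The data are $n$ independent pairs $x_i\sim\mathsf N(0,I_d)$, $y_i=h(\boldsymbol\Theta_*^{\mathsf T}x_i,\varepsilon_i)$, where $\boldsymbol\Theta_*\in\mathbb R^{d\times k}$ has orthonormal columns and $\varepsilon_i$ is independent Gaussian noise. The first layer $\boldsymbol\Theta=[\theta_1,\dots,\theta_m]$ of a network is trained by gradient descent (GD), with step size $\eta$, on

$$\mathsf R(\boldsymbol\Theta)=\frac1n\sum_{i=1}^n L(y_i,\boldsymbol\Theta^{\mathsf T}x_i),\qquad L(y,u)=\ell\Big(y,\frac1m\sum_{j=1}^m a_j\sigma(u_j+b_j)\Big).\tag{1}$$

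One takes $n,d\to\infty$ with $n/d\to\delta$, and only afterwards lets the number of steps $t$ diverge.

In this limit the "hard" latent directions are never learned. Montanari and Wang compute the bulk spectrum of the Hessian along the trajectory, and its left edge $c(t)$. They define a feature learning threshold $\delta_{\sf NN}$ by the appearance of an informative eigenvalue below $\min(0,c(\infty))$.

The sign of $c(\infty)$ is left free. If it were negative, GD would rest for an unbounded time at a point where a positive fraction of all directions is unstable. Classical saddle avoidance theorems do not exclude this, because they take $t\to\infty$ at fixed $d$. Nor can one treat the iterate as a fresh random point: earlier contraction may have placed it exponentially close to a stable manifold. This raises two questions.

**Q1.** How long can GD remain nearly at rest while the bulk of its Hessian is unstable?

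**Q2.** Which bulk spectra can occur at the end of the first phase of training, and what does this imply for $\delta_{\sf NN}$?

### 1.1 Main results: An informal overview

Consider GD on a smooth function of $N$ variables, started from a standard Gaussian vector. Let $\Lambda(t)$ be the expected average of $\log_+|1-\eta\lambda|$ over the Hessian eigenvalues $\lambda$ at time $t$. It vanishes exactly when they all lie in $[0,2/\eta]$. Let $\mathrm{Len}(t,T)$ be the length of the path between times $t$ and $T$, in units of the initial norm.

**An unstable plateau lasts at most a multiple of its age.** Theorem 1 states that

$$\Lambda(t)\ \lesssim\ \mathrm{Len}(t,T)+\frac tT+T^{-1/15}$$

for all $N$ and all $t<T$. A plateau that lasts $K$ times longer than it took to reach therefore has $\Lambda\lesssim1/K$, up to its length and a vanishing term.

**The bound is attained.** Theorem 2 constructs such plateaus with $\Lambda\asymp1/K$. It also constructs a landscape on which the gradient decays like $1/t$ while the bulk remains unstable forever. Together the two theorems answer Q1.

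**A first phase that settles has a stable bulk.** Theorem 3 applies the bound to (1) at every fixed width. It covers arbitrary data sets at small step size, and Gaussian covariates at every step size. If the limiting gradient is summable, or is $o(1/t)$, the bulk ends in $[0,2/\eta]$. For one neuron this gives $c(\infty)\ge0$ and reduces the outlier equation of [MW26] to a sign test. For single-index targets, passing the test requires at least $d$ more samples than the optimal spectral method.

Our answer to Q2 uses this decay condition. We do not prove that convergence of the first phase, with no rate, is enough.

**Outline of the paper.** Section 2 states the theorems, Section 3 derives their consequences, and Section 4 works out an example. Section 5 reduces Theorem 1 to four lemmas, and Section 6 lists open problems. The appendices contain the remaining proofs.

### 1.2 Related literature

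**Saddle avoidance.** In fixed dimension, randomly initialized GD almost surely avoids strict saddles [LSJR16]; see [MB26] for a recent general version. These results give no time scale, and escape can take exponentially long [DJL+17]. With injected noise, the escape time is polylogarithmic in the dimension [JNG+21].

The closest result is due to Sellke [Sel24]. He proves that low temperature Langevin dynamics, on any suitably smooth landscape on the sphere, leaves saddles of extensive index in dimension-free time. His argument uses the Brownian noise, and his Remark 1.5 explains why it does not reach gradient flow. Theorem 1 is a noiseless counterpart in discrete time. Theorem 2 shows that, without noise, the escape time must depend on the age.

**Long-time mean field dynamics.** Dynamical mean field theory (DMFT) describes GD over bounded horizons [CCM21]. Long horizons have been treated at large aspect ratio [Han25] and under local strong convexity [Bos26]. The latter work deduces convergence from stability, whereas we go in the opposite direction. Physics analyses of phase retrieval postulate that GD approaches states with a marginally stable bulk [SBC+20, BBC24].

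**Entropy and expansion.** That expansion produces information is the content of Pesin's formula [Pes77] and of data-rate theorems in control [NE04]. We borrow this principle, but need errors that are linear in $N$ and cannot use an invariant measure. Our substitute is the I-MMSE identity [GSV05], with the estimation error read as a dimension at each scale, as in [WV11]. The examples in Theorem 2 use delayed loss of stability [Nei87].

### 1.3 Summary of notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Singular values are denoted by $s_i(\cdot)$. We set $\log_+x=\max(\log x,0)$ and $\lambda(A)=\sum_i\log_+s_i(A)$. Differential entropy is $\mathsf h$, and mutual information is $\mathsf I$. The letters $Z,Z',Z^1,Z^2$ denote standard Gaussian vectors independent of everything else. Constants $c,C$ may change from line to line.

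## 2 Results

### 2.1 Setup and assumptions

Let $F\in C^2(\mathbb R^N)$ and $\eta>0$. Define

$$\Psi(w)=w-\eta\nabla F(w),\qquad A(w)=I-\eta\nabla^2F(w).$$

The iterates are $w_0\sim\mathsf N(0,I_N)$ and $w_{s+1}=\Psi(w_s)$. With $A_s=A(w_s)$, put

$$\Lambda(t)=\frac1N\mathbb E\,\lambda(A_t),\qquad \mathrm{Len}(t,T)=\sum_{s=t}^{T-1}\Big(\frac1N\mathbb E\|w_{s+1}-w_s\|^2\Big)^{1/2}.$$

**Assumption 1 (Landscape).** There are $B\ge2$ and $\zeta\ge0$ such that, for all $w,w'$:

(a) $\|A(w)\|\le B$ and $\|A(w)-A(w')\|_F\le B\|w-w'\|$.

(b) For every $u\in(0,1]$, at most $(B\sqrt u+\zeta)N$ eigenvalues of $A(w)$ lie in $[-u,u]$.

Part (a) is the natural scaling when $\|w\|\asymp\sqrt N$. Part (b) prevents a single step from collapsing many directions. It holds with $\zeta=0$ whenever $\eta\|\nabla^2F\|\le1/2$ everywhere.

**Assumption 2 (Network).** The width $m$ and the numbers $a_j\ge0$, $b_j$ are fixed. The functions $\sigma',\sigma'',\ell',\ell''$ are bounded, where $\ell$ is differentiated in its second argument. The functions $\sigma''$ and $\ell''(y,\cdot)$ are Lipschitz, uniformly in $y$.

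By the *Gaussian model* we mean the setting of the introduction under Assumption 2 and [MW26, Assumption 1], with the $\theta_j(0)$ independent and uniform on the unit sphere. Only the Lipschitz conditions are additional to theirs.

### 2.2 Preliminaries: Facts from DMFT

We use the following facts about the Gaussian model. Theorems 1 and 2 do not depend on them.

**(D1)** [MW26, Lemmas 2.1 and 2.2], [CCM21]. Fix a horizon. Empirical averages over the rows of $(\sqrt d\,\boldsymbol\Theta(s))_s$ converge in probability to expectations over variables $(\Theta(s))_s$. Likewise, averages over $((\boldsymbol\Theta(s)^{\mathsf T}x_i)_s,\boldsymbol\Theta_*^{\mathsf T}x_i,\varepsilon_i)$ converge to expectations over $((V(s))_s,V_*,\varepsilon)$. Test functions may be locally Lipschitz with quadratic growth. We write $y=h(V_*,\varepsilon)$ and

$$g_s=\big(\mathbb E\|\Theta(s+1)-\Theta(s)\|^2\big)^{1/2}=\operatorname*{p-lim}_{d\to\infty}\eta\|\nabla\mathsf R(\boldsymbol\Theta(s))\|_F.$$

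**(D2)** [MW26, Section 2.2 and Appendix B.1]. Let $m=k=1$, so that the latent direction is hard: $\mathbb E[V_*\mid y]=0$. Put $\varphi_s=\eta\,\partial_uL(y,V(s))$. For a deterministic kernel $R$,

$$V(t)=W(t)-\frac1\delta\sum_{s<t}R(t,s)\varphi_s,\qquad \Theta(t)=\sum_{s<t}R(t,s)Q_s+(\text{a term independent of }Q).$$

Here $Q$ is centered Gaussian with $\mathbb E Q_sQ_{s'}=\delta^{-1}\mathbb E\varphi_s\varphi_{s'}$. The process $W$ is centered Gaussian, has the covariance of $\Theta$, and is independent of $(V_*,\varepsilon)$.

**(D3)** [MW26, Lemmas 2.4 and 2.5, Section 3.1]. For $m=1$, the spectral distribution of $\nabla^2\mathsf R(\boldsymbol\Theta(t))$ converges in probability to a law $\mu_t$. Its Stieltjes transform $\alpha$ solves, for $\operatorname{Im}z>0$,

$$z+\frac1{\alpha(z)}=\delta\,\mathbb E\frac{G}{\delta+\alpha(z)G},\qquad G=\partial_u^2L(y,V(t)).\tag{2}$$

For $m>1$ the same holds for $H_j=n^{-1}\sum_i\ell_i'\,\sigma''(\theta_j^{\mathsf T}x_i+b_j)x_ix_i^{\mathsf T}$, with the corresponding weight in place of $G$. We say that the first phase *converges* if $V(t)$ has a limit $V(\infty)$ in $L^2$; this is [MW26, Assumption 3]. In that case these laws converge weakly, as $t\to\infty$, to the ones defined by $V(\infty)$. We denote the left edges of the limits by $c(\infty)$ and $c_j(\infty)$.

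### 2.3 Result I: An upper bound on the lifetime

**Theorem 1.** *Under Assumption 1 there is a constant $C$, depending only on $B$, such that for all $N\ge1$ and all integers $0\le t<T$,*

$$\Lambda(t)\le C\Big(\mathrm{Len}(t,T)+\frac tT+T^{-1/15}+t\zeta\Big).\tag{3}$$

*In particular, suppose $\zeta=0$ and $\Lambda=\Lambda(t)>0$. Then $\mathrm{Len}(t,T)\ge\Lambda/C'$ for every $T\ge C'(t/\Lambda+\Lambda^{-15})$, where $C'$ depends only on $B$.*

No spectral gap is required, and $t,T$ may grow with $N$.

### 2.4 Result II: Matching examples

**Theorem 2.** *There are absolute constants $B,\eta,c>0$ for which the following hold. In each part, $(F_N)$ is a sequence satisfying Assumption 1 with $\zeta=0$, and limits are taken as $N\to\infty$ along $3\mathbb N+1$.*

*(a) For every integer $K\ge2$ and every $\epsilon_0>0$, there are $t>1/\epsilon_0$ and $(F_N)$ such that $\lim\mathrm{Len}(t,Kt)\le\epsilon_0$ and $\lim\Lambda(t)\ge c/K$.*

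*(b) There is $(F_N)$ such that, for all large $t$, $\lim\mathrm{Len}(t,t+1)\le2/t$ and $\lim\Lambda(t)\ge c$.*

Part (a) shows that the term $t/T$ in (3) has the right order. By (3), steps of length $o(1/t)$ force $\Lambda(t)\to0$. Part (b) shows that $O(1/t)$ does not.

### 2.5 Result III: Two-layer networks

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. Set $N=md$, $w=\sqrt d\operatorname{vec}\boldsymbol\Theta$ and $F(w)=d\,\mathsf R(\boldsymbol\Theta)$. Then GD on $F$ coincides with GD on $\mathsf R$, and $\nabla^2F=\nabla^2\mathsf R$.

**Theorem 3.** *Suppose Assumption 2 holds.*

*(a) For every $K$ there are $B,\eta_0>0$, independent of $n,d$, with the following property. For every data set with $\|X\|^2\le K\min(n,d)$ and every $\eta\le\eta_0$, the function $F$ satisfies Assumption 1 with $\zeta=0$.*

*(b) In the Gaussian model, for every $\eta>0$ and $\delta>0$ there is $C$ such that, for all $0\le t<T$,*

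$$\limsup_{d\to\infty}\frac1{md}\mathbb E\,\lambda\big(I-\eta\nabla^2\mathsf R(\boldsymbol\Theta(t))\big)\le C\Big(\sum_{s=t}^{T-1}g_s+\frac tT+T^{-1/15}\Big).\tag{4}$$

The bound concerns the full $md\times md$ Hessian, with no block diagonal approximation.

## 3 Consequences of the main results

Throughout this section we work in the Gaussian model. We say that the first phase *settles* if

$$\sum_{s=t}^{2t}g_s\longrightarrow0\qquad(t\to\infty).$$

This holds if $\sum_sg_s<\infty$ or if $g_t=o(1/t)$.

### 3.1 The bulk at the end of the first phase

**Corollary 3.1.** *Suppose the first phase settles, and let $\epsilon>0$. The expected fraction of eigenvalues of $\nabla^2\mathsf R(\boldsymbol\Theta(t))$ outside $[-\epsilon,2/\eta+\epsilon]$ tends to zero as $d\to\infty$ and then $t\to\infty$.*

*Suppose the first phase also converges. For $m=1$ we have $\operatorname{supp}\mu_\infty\subseteq[0,2/\eta]$. For $m>1$ we have $a_jc_j(\infty)\ge-C_0/m$, where $C_0=a_j^2\|\ell''\|_\infty\|\sigma'\|_\infty^2(1+\delta^{-1/2})^2$.*

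*Proof.* In (4) take $T=2^pt$, then let $t\to\infty$ and finally $p\to\infty$. Each eigenvalue outside the interval contributes at least $\log(1+\eta\epsilon)$, which proves the first claim.

The claim for $m=1$ follows from (D3) and the portmanteau theorem. For $m>1$, the $j$-th diagonal block of $m\nabla^2\mathsf R$ equals $a_jH_j$ plus a matrix of norm at most $C_0/m+o_P(1)$. Apply Cauchy interlacing and argue in the same way. $\square$

### 3.2 The threshold for a single neuron

Let $m=1$ and $G=\partial_u^2L(y,V(\infty))$. Let $V_{\rm H}$ be the component of $V_*$ in the hard subspace. In [MW26], an informative negative outlier at $t=\infty$ corresponds to a root $z<\min(0,c(\infty))$ of

$$\det M(z)=0,\qquad M(z)=-zI+\mathbb E\Big[\frac{\delta G}{\delta+\alpha(z)G}V_{\rm H}V_{\rm H}^{\mathsf T}\Big].\tag{5}$$

There is no such root if $G\ge0$ almost surely.

**Corollary 3.2.** *Suppose the first phase settles and converges, and $\mathbb P(G<0)>0$.*

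*(a) The limit $\chi=\alpha(0^-)$ is finite, and $\delta+\chi G>0$ almost surely. The variable $S=\chi G/(\delta+\chi G)$ satisfies*

$$\delta\,\mathbb ES=1,\qquad\delta\,\mathbb ES^2\le1.\tag{6}$$

*(b) Equation (5) has a negative root if and only if $\mathbb E[SV_{\rm H}V_{\rm H}^{\mathsf T}]$ has a negative eigenvalue.*

*(c) Let $k=1$, $\phi=1-\mathbb E[V_*^2\mid y]$ and $\delta_{\sf alg}=1/\mathbb E\phi^2$. A negative root requires $\delta>1+\delta_{\sf alg}$.*

The inequality in (6) has the form of the replicon stability condition from spin glass theory. Here it is a consequence of the dynamics.

The number $\delta_{\sf alg}$ is the threshold of the optimal spectral method [MM19]. Under the stated hypotheses, no choice of loss, activation or step size brings the instability within one unit of it. The value $1+\delta_{\sf alg}$ also arises as the message passing threshold for column-orthogonal designs [MLKZ20].

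### 3.3 Small initialization

If $w_0\sim\mathsf N(\bar w,s^2I)$ with $s\le1$, the same proof gives (3) with an extra term $\log(1/s)/T$. The only loss is the decrease of $\mathsf h(w_0)$ by $N\log(1/s)$ in Appendix B.2. This agrees with the example in [MW26, Section 3.4], where an initialization of norm $d^{-C}$ can stay at an unstable point for a time of order $\log d$.

## 4 An example: Phase retrieval

We show that the hypotheses of Corollary 3.2 can be met, with either outcome of the sign test. Take $m=k=1$, $a_1=1$, $b_1=0$, and

$$y=V_*^2,\qquad\ell(y,f)=\sqrt{1+(f-y)^2}-1,\qquad\sigma(u)=b+\log\cosh u.$$

The variable $\psi=\ell'(y,b)\in(-1,1)$ increases with $b$ and decreases with $y$. Let $b_*$ be the root of $\mathbb E[\psi y]=0$. Since $\psi$ and $y$ are negatively correlated, $\mathbb E\psi\ge c>0$ for $b$ near $b_*$. We restrict $b$ to such a neighborhood and take $\delta\ge1$.

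**The first phase.** Let $q_t=\mathbb E\Theta(t)^2$ and $U=V(t)-W(t)$. Fact (D2) gives $\mathbb EU^2\le q_t/\delta$. Convexity of $\ell$ gives $u\,\partial_uL(y,u)\ge\psi\,u\tanh u$. Moreover $|(u\tanh u)'|\le2|u|$. Hence, for $q_t\le1$,

$$\mathbb E[V(t)\,\partial_uL(y,V(t))]\ge\mathbb E\psi\;\mathbb E[W(t)\tanh W(t)]-\frac{4q_t}{\sqrt\delta}\ge\Big(c'-\frac4{\sqrt\delta}\Big)q_t.$$

Since $|\partial_uL|\le|u|$, we also have $g_t\le4\eta\sqrt{q_t}$. Therefore

$$q_{t+1}\le\big(1-2\eta(c'-4/\sqrt\delta)+16\eta^2\big)q_t.$$

For $\delta\ge\delta_0$ and $\eta\le\eta_0$, with constants uniform in $b$, the first phase thus settles and converges. Its limit is $V(\infty)=0$, so $G=\psi$.

**The sign test.** Put $\kappa=\chi/\delta$. Since $\operatorname{ess\,inf}\psi=-1$, we have $\kappa\le1$. Then (6) gives $1/\delta\le\kappa\le2(\delta\,\mathbb E\psi^2)^{-1/2}$. The quantity to be tested is

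$$\kappa^{-1}\mathbb E[Sy]=\mathbb E[\psi y]-\kappa\,\mathbb E\frac{\psi^2y}{1+\kappa\psi}\ \le\ \mathbb E[\psi y]-\frac{\mathbb E[\psi^2y]}{2\delta}.$$

For $b\le b_*$ it is negative at every $\delta\ge\delta_0$. For $b$ slightly above $b_*$ it is negative at $\delta_0$, but tends to $\mathbb E[\psi y]>0$ as $\delta\to\infty$.

In the second case, more data removes the negative outlier. The set of $\delta$ at which (5) has a negative root is therefore not always a half-line. The condition $\delta>\delta^*(\infty)$ in [MW26, Theorem 2(a)] should be read as the existence of such a root. Non-monotone phase diagrams for spectral estimators were found earlier in [LL20].

## 5 Outline of the proofs

We now reduce Theorem 1 to four lemmas, proved in Appendix B. Put

$$\gamma=T^{-1/15},\qquad\Delta=\mathrm{Len}(t,T)+t/T+\gamma+t\zeta.$$

Since $\Lambda(t)\le\log B$, we may assume $\Delta\le1/2$.

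Regard the path $\mathbf w=(w_0,\dots,w_T)$ as a point of $\mathbb R^M$, where $M=(T+1)N$. It lies on the $N$-dimensional manifold defined by the $TN$ equations

$$\mathcal C(\mathbf w)_s:=w_{s+1}-\Psi(w_s)=0,\qquad0\le s<T.$$

Let $D\in\mathbb R^{TN\times M}$ be the Jacobian of $\mathcal C$ at $\mathbf w$. Define

$$\Phi(\tau)=\frac1{2TN}\mathbb E\log\det(DD^{\mathsf T}+\tau^2I),\qquad I(r)=\mathsf I(\mathbf w;\mathbf w+rZ).$$

The noise $Z$ belongs to a fictitious observer and does not enter the dynamics.

### 5.1 Step 1: Expansion produces information

At very fine resolution, $I(r)$ measures the expansion $\Phi(0)$ of the manifold of paths. We transfer this information to a resolution independent of $N$. The loss is controlled by the small singular values of $D$.

**Lemma 5.1.** $\displaystyle\Phi(0)\le\frac{I(\gamma^6)}{TN}+6\big(\Phi(\gamma)-\Phi(0)\big)+C\gamma.$

### 5.2 Step 2: A plateau carries little information

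The first $t$ steps are determined by $O(t+\log T)$ digits of each initial coordinate. After time $t$ the path hardly moves.

**Lemma 5.2.** $I(\gamma^6)\le CTN\Delta.$

### 5.3 Step 3: The two determinants agree

A product of expanding matrices need not expand. For symmetric matrices of small total variation, a monotonicity property of subspace iteration shows that it does.

**Lemma 5.3.** $\Phi(0)\ge\Lambda(t)-C\Delta.$

**Lemma 5.4.** $\Phi(\gamma)\le\Lambda(t)+C\Delta.$

*Proof of Theorem 1.* Lemmas 5.3 and 5.4 give $\Phi(\gamma)-\Phi(0)\le C\Delta$. Lemmas 5.1 and 5.2 then give $\Phi(0)\le C\Delta$. Applying Lemma 5.3 once more yields (3). $\square$

## 6 Discussion and conclusions

A plateau that is much longer than its approach certifies a nearly stable bulk. On such a plateau, a delayed escape at a fixed exponential rate can involve only a small fraction of the directions. This supports the emphasis that [MW26] place on outliers, and at small step size it does so without any distributional assumption on the data.

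Three questions are not settled here.

(i) The examples of Theorem 2 are not networks on Gaussian data. In the Gaussian model, can settling be replaced by convergence at every width and step size?

(ii) What is the correct order of the last term in the lifetime $t/\Lambda+\Lambda^{-15}$? We did not optimize the exponent.

(iii) At large step size, GD may approach a periodic orbit. The Jacobian over a period is not symmetric, so the proof of Lemma 5.3 does not apply.

## A Technical tools

**I-MMSE identity** [GSV05]. Suppose $\mathbb E\|\mathbf w\|^2<\infty$, and let $\mathrm{mmse}(r)=\mathbb E\|\mathbf w-\mathbb E[\mathbf w\mid\mathbf w+rZ]\|^2$. For $0<r_0<\rho$,

$$I(r_0)-I(\rho)=\int_{r_0}^\rho\mathrm{mmse}(r)\,r^{-3}\,dr.\tag{7}$$

**Entropy bounds.** For any conditional density $q$, we have $\mathsf h(U\mid Y)\le-\mathbb E\log q(U\mid Y)$. For $U\in\mathbb R^M$, we have $\mathsf h(U)\le\frac M2\log(2\pi e\,\mathbb E\|U\|^2/M)$.

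**Gaussian inequalities.** A Lipschitz vector-valued map $f$ satisfies $\mathbb E\|f(Z)-\mathbb Ef(Z)\|^2\le\mathbb E\|\nabla f(Z)\|_F^2$ (Poincaré). A real $L$-Lipschitz function of $Z$ exceeds its mean by $\epsilon$ with probability at most $e^{-\epsilon^2/(2L^2)}$.

**Matrix inequalities** [HJ13]. Mirsky's inequality states that $\sum_i|s_i(A)-s_i(A')|\le\|A-A'\|_1$. If $E'\subseteq E$ has codimension $p$, interlacing gives $s_i(A|_E)\ge s_i(A|_{E'})\ge s_{i+p}(A|_E)$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks.

## B Proofs for Section 5

Constants $C$ in this appendix depend only on $B$.

### B.1 The linearized equations

We have $(D\mathbf v)_s=v_{s+1}-A_sv_s$. Hence $\|D\|\le1+B$, and $D$ is $B$-Lipschitz in Frobenius norm as a function on $\mathbb R^M$.

Let $J_0=I$ and $J_s=A_{s-1}\cdots A_0$. The last $TN$ columns of $D$ form a unit lower triangular matrix. Multiplying $D$ on the left by its inverse gives $[-J',I]$, where $J'$ stacks $J_1,\dots,J_T$. Therefore

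$$\det DD^{\mathsf T}=\det(I+J'J'^{\mathsf T})=\det\sum_{s=0}^TJ_s^{\mathsf T}J_s.\tag{8}$$

Set $\mathrm{TV}=\sum_{s=t}^{T-2}\|A_{s+1}-A_s\|_1$. Since $\|\cdot\|_1\le\sqrt N\|\cdot\|_F$, Assumption 1(a) and Mirsky's inequality give

$$\mathbb E\,\mathrm{TV}\le BN\,\mathrm{Len}(t,T),\qquad\lambda(A_s)\le\lambda(A_t)+\mathrm{TV}\quad(t\le s<T).\tag{9}$$

### B.2 Proof of Lemma 5.1

**Step I. Fine resolution.** We show that

$$\liminf_{r\to0}\big(I(r)+N\log r\big)\ge TN\Phi(0).\tag{10}$$

In this step only, implied constants may depend on $N$ and $T$.

Let $\Gamma$ map an initial point to its path, and let $\Sigma=\nabla\Gamma^{\mathsf T}\nabla\Gamma\succeq I$. The Jacobian $\nabla\Gamma$ is bounded and Lipschitz. Given $Y=\mathbf w+rZ$, with first block $Y_0$, define

$$\hat w=Y_0+\Sigma(Y_0)^{-1}\nabla\Gamma(Y_0)^{\mathsf T}\big(Y-\Gamma(Y_0)\big).$$

Expanding $\Gamma(w_0)$ around $Y_0$ gives

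$$\hat w-w_0=r\,\Sigma(Y_0)^{-1}\nabla\Gamma(Y_0)^{\mathsf T}Z+O(r^2\|Z\|^2).$$

By dominated convergence, $r^{-2}\mathbb E\|\Sigma(Y_0)^{1/2}(\hat w-w_0)\|^2\to N$. Using the conditional density $\mathsf N(\hat w,r^2\Sigma(Y_0)^{-1})$, we obtain

$$\mathsf h(w_0\mid Y)\le\frac N2\log(2\pi er^2)-\frac12\mathbb E\log\det\Sigma(w_0)+o(1).$$

Since $I(r)=\frac N2\log(2\pi e)-\mathsf h(w_0\mid Y)$, identity (8) proves (10).

**Step II. The Taylor remainder.** For $w\in\mathbb R^N$, let

$$\mathcal R=\Psi(w+rZ)-\Psi(w)-rA(w)Z.$$

We claim that

$$\mathbb E\|\mathcal R\|^2\le2B^2r^4N.\tag{11}$$

The Jacobian of $\mathcal R$ in $Z$ is $r(A(w+rZ)-A(w))$. The Poincaré inequality therefore bounds its total variance by $B^2r^4N$.

For the mean, write $\Psi=\nabla P$ with $P(w)=\|w\|^2/2-\eta F(w)$. Gaussian integration by parts gives

$$\mathbb EP(w+rZ)-P(w)=\int_0^ru\,\mathbb E\operatorname{Tr}A(w+uZ)\,du.$$

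The right side is $\frac12Br^2\sqrt N$-Lipschitz in $w$. The gradient of the left side is $\mathbb E\mathcal R$. Hence $\|\mathbb E\mathcal R\|\le\frac12Br^2\sqrt N$, and (11) follows.

**Step III. Denoising at each scale.** Let $r\le1/2$ and $\tau=r^{1/6}$. We show that

$$\frac{\mathrm{mmse}(r)}{r^2}\le N+\mathbb E\sum_{i=1}^{TN}\frac{\tau^2}{s_i(D)^2+\tau^2}+C\tau M.\tag{12}$$

Put $r_1=\sqrt r$ and $r_2=r/\sqrt{1-r}$, so that $r_1^{-2}+r_2^{-2}=r^{-2}$. Let $Y^j=\mathbf w+r_jZ^j$ for $j=1,2$. Their precision-weighted mean is a sufficient statistic with noise level $r$. Thus the error of any estimator based on $(Y^1,Y^2)$ bounds $\mathrm{mmse}(r)$.

Let $K=D^{\mathsf T}(DD^{\mathsf T}+\tau^2I)^{-1}$, and let $K_1$ be the same matrix with $D$ evaluated at $Y^1$. These are blocks of the resolvents, at $i\tau$, of the symmetric matrices $\begin{pmatrix}0&D\\D^{\mathsf T}&0\end{pmatrix}$. The resolvent identity gives

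$$\|K_1\|\le\tau^{-1},\qquad\|K-K_1\|_F\le\sqrt2B\tau^{-2}r_1\|Z^1\|.$$

We use the Gauss–Newton estimator $\hat{\mathbf w}=Y^2-K_1\mathcal C(Y^2)$. Since $\mathcal C(\mathbf w)=0$, applying (11) to each block gives $\mathcal C(Y^2)=r_2DZ^2+\mathcal R'$ with $\mathbb E\|\mathcal R'\|^2\le2B^2r_2^4M$. Then

$$\frac{\hat{\mathbf w}-\mathbf w}{r_2}=(I-KD)Z^2+(K-K_1)DZ^2-\frac{K_1\mathcal R'}{r_2}.$$

The vector $Z^2$ is independent of $(D,K,K_1)$. The first term therefore has mean square

$$N+\mathbb E\sum_i\Big(\frac{\tau^2}{s_i(D)^2+\tau^2}\Big)^2\le M.$$

The second has $L^2$ norm at most $C\tau^{-2}r_1\sqrt M=C\tau\sqrt M$. The third has $L^2$ norm at most $C\tau^{-1}r_2\sqrt M\le C\tau\sqrt M$. The triangle inequality and $r_2^2\le(1+2r)r^2$ prove (12).

**Step IV. Integration over scales.** Insert (12) into (7) with $\rho=\gamma^6$, and use $dr/r=6\,d\tau/\tau$. This gives

$$I(r_0)+N\log r_0\le I(\rho)+N\log\rho+3\,\mathbb E\sum_i\log\Big(1+\frac{\gamma^2}{s_i(D)^2}\Big)+C\gamma M.$$

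The third term equals $6TN(\Phi(\gamma)-\Phi(0))$. Let $r_0\to0$, and use (10), $\log\rho\le0$ and $M\le2TN$. $\square$

### B.3 Proof of Lemma 5.2

Let $\rho=\gamma^6$ and $Y=\mathbf w+\rho Z$. Introduce the side information $U=w_0+\rho B^{-t}Z'$. Then

$$\mathsf I(\mathbf w;U)=\frac N2\log(1+B^{2t}\rho^{-2})\le N\big(t\log B+\log(1/\rho)+1\big).$$

Define the residual path $v_s=w_s-\Psi^{\min(s,t)}(U)$, with $v_{-1}=0$. By the chain rule, and since conditioning reduces entropy,

$$I(\rho)\le\mathsf I(\mathbf w;U)+\mathsf h(\mathbf v+\rho Z)-\mathsf h(\rho Z).$$

For $s\le t$, the Lipschitz bound on $\Psi$ gives $\|v_s\|\le\rho B^{s-t}\|Z'\|$. After time $t$, the increments of $v$ equal those of $w$. Since $B\ge2$ and $\mathrm{Len}(t,T)\le1$,

$$\sum_{s=0}^T\mathbb E\|v_s-v_{s-1}\|^2\le7N.$$

Consider the filter

$$(\mathcal Lv)_s=v_s-\gamma\sum_{j=1}^s(1-\gamma)^{j-1}v_{s-j}=\sum_{j=0}^s(1-\gamma)^j(v_{s-j}-v_{s-j-1}).$$

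It has determinant one, so it preserves entropy. The first expression gives $\mathbb E\|\mathcal LZ\|^2\le(1+\gamma)M$. The second, with Young's convolution inequality, gives $\mathbb E\|\mathcal L\mathbf v\|^2\le7N\gamma^{-2}$. As $\mathbf v$ and $Z$ are independent,

$$\mathsf h(\mathbf v+\rho Z)-\mathsf h(\rho Z)\le\frac M2\log\Big(1+\gamma+\frac{7N}{M\gamma^{14}}\Big)\le C\gamma TN.$$

The last step uses $\gamma^{-14}=\gamma T$. Adding the bound on $\mathsf I(\mathbf w;U)$ finishes the proof. $\square$

### B.4 Proof of Lemma 5.3

For a matrix $A$ and a subspace $E$, define

$$\mathrm{lv}(A,E)=\sum_i\log s_i(A|_E),\qquad\overline{\mathrm{lv}}(A,E)=\sum_i\log\max\{s_i(A|_E),1/2\}.$$

The first quantity is the logarithm of the volume expansion on $E$, and is additive under composition. The second is 2-Lipschitz in $A$ for the trace norm, by Mirsky's inequality.

If $A$ is symmetric and injective on $E$, then

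$$\mathrm{lv}(A,AE)\ge\mathrm{lv}(A,E).\tag{13}$$

To see this, let $\omega$ be the wedge product of an orthonormal basis of $E$. The corresponding exterior power $\hat A$ is symmetric, so $\|\hat A\omega\|^2=\langle\omega,\hat A^2\omega\rangle\le\|\hat A^2\omega\|$. This is (13).

**Step I. On the plateau.** Let $E_t$ be spanned by the eigenvectors of $A_t$ with eigenvalue of modulus greater than one. For $t\le s<T$, proceed recursively. Let $E_s'\subseteq E_s$ be spanned by the right singular vectors of $A_s|_{E_s}$ with singular value at least $1/2$, and put

$$E_{s+1}=A_sE_s',\qquad\nu_s=\dim E_s-\dim E_s',\qquad e_s=\mathrm{lv}(A_s,E_s').$$

Then $\nu_t=0$, $e_t=\lambda(A_t)$, and $e_s=\overline{\mathrm{lv}}(A_s,E_s)+\nu_s\log2$. The Lipschitz bound and (13) give

$$e_{s+1}\ge e_s-2\|A_{s+1}-A_s\|_1+\nu_{s+1}\log2.$$

On the other hand, $e_s\le\lambda(A_s)\le\lambda(A_t)+\mathrm{TV}$. Summing over $s$, we obtain

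$$e_s\ge\lambda(A_t)-2\,\mathrm{TV},\qquad\sum_{s=t}^{T-1}\nu_s\le5\,\mathrm{TV}.\tag{14}$$

**Step II. Before the plateau.** For $s<t$, let $E_s'$ be spanned by the eigenvectors of $A_s$ with eigenvalue of modulus greater than $T^{-2}$. Let $\nu_s$ be its codimension in $\mathbb R^N$. Let $P_s$ be the sum of $\log(1/|a|)$ over the eigenvalues $a$ of $A_s$ with $T^{-2}<|a|\le1$. Assumption 1(b) gives

$$\nu_s\le N\Big(\frac BT+\zeta\Big),\qquad P_s\le N\int_{T^{-2}}^1(B\sqrt u+\zeta)\frac{du}u\le2N(B+\zeta\log T).\tag{15}$$

By interlacing, $\mathrm{lv}(A_s,E)\ge-P_s$ for every $E\subseteq E_s'$.

**Step III. The surviving subspace.** Define

$$E_*=\{v\in\mathbb R^N:\ J_sv\in E_s'\text{ for all }s<T\},\qquad\nu=\sum_{s<T}\nu_s.$$

The condition at time $t$ imposes at most $N-\dim E_t$ linear constraints. Given the earlier conditions, the one at any other time $s$ imposes at most $\nu_s$. Hence $\dim E_*\ge\dim E_t-\nu$.

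Each $J_s$ is injective on $E_*$. For $t\le s<T$, the subspace $J_sE_*$ thus has codimension at most $\nu$ in $E_s'$. Interlacing gives $\mathrm{lv}(A_s,J_sE_*)\ge e_s-\nu\log B$. By (8) and (14),

$$\begin{aligned}\tfrac12\log\det DD^{\mathsf T}&\ge\tfrac12\log\det(I+J_T^{\mathsf T}J_T)\ge\mathrm{lv}(J_T,E_*)\\&\ge(T-t)\big(\lambda(A_t)-2\,\mathrm{TV}-\nu\log B\big)-\sum_{s<t}P_s.\end{aligned}$$

Take expectations and divide by $TN$. The bounds (9), (14), (15) and $\Lambda(t)\le\log B$ give the claim. $\square$

### B.5 Proof of Lemma 5.4

**Step I. Constant coefficients.** Suppose $D_0$ consists of $j$ consecutive block rows in which every $A_s$ equals one symmetric matrix $A$. Diagonalize $A$. An eigenvalue $a$ contributes to $D_0D_0^{\mathsf T}+\gamma^2I$ a $j\times j$ tridiagonal matrix, with diagonal $1+a^2+\gamma^2$ and off-diagonal $-a$.

Its determinant is $\sum_{i=0}^jp^iq^{j-i}\le(j+1)p^j$, where $p\ge q\ge0$ solve $(x-1)(x-a^2)=\gamma^2x$. Put $\bar a=\max(1,|a|)$. Then $p\ge\bar a^2$ and $(p-\bar a^2)^2\le\gamma^2p$, so $\sqrt p\le\bar a+\gamma$. Therefore

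$$\tfrac12\log\det(D_0D_0^{\mathsf T}+\gamma^2I)\le j\big(\lambda(A)+\gamma N\big)+\tfrac N2\log(j+1).\tag{16}$$

**Step II. Freezing on short intervals.** Let $L=\lceil\gamma^{-2}\rceil\le T$. Partition $\{t,\dots,T-1\}$ into at most $2T/L$ intervals of length at most $L$. Treat each time $s<t$ as a block of its own, and apply Fischer's inequality. The early blocks contribute at most $CtN$ in total.

On each interval, replace every $A_s$ by its value at the left endpoint. The function $x\mapsto\frac12\log(x^2+\gamma^2)$ is $1/(2\gamma)$-Lipschitz. By Mirsky's inequality, the replacements cost at most $L\,\mathrm{TV}/(2\gamma)$ in total. Now (9) and (16) give

$$\Phi(\gamma)\le\Lambda(t)+C\Big(\mathrm{Len}(t,T)+\frac tT+\gamma+\frac{\log(L+1)}L+\frac L{\gamma T}\Big).$$

The last two terms are $O(\gamma)$. $\square$

## C Proof of Theorem 2

Write $w=\sqrt N(\xi,u^1,u^2,u^3)$, with $\xi\in\mathbb R$ and three blocks $u^j$ of equal size. Set $F_N(w)=Nf(\xi,u)$, where

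$$f(\xi,u)=\phi(\xi)+\frac12\varrho(\|u\|^2)\sum_{j=1}^3\kappa_j(\xi)\|u^j\|^2.$$

Here $\varrho$ is smooth, compactly supported, and equal to one on $[0,2]$. Fix also a smooth nondecreasing function $\vartheta$, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$.

In both examples, $\phi$, the $\kappa_j$ and their first three derivatives are bounded by absolute constants. So are the first three derivatives of $f$ in operator norm. We can thus choose an absolute $\eta\le1/2$ with $\eta\|\nabla^2f\|\le1/2$. Since $\nabla^2F_N(w)=\nabla^2f(w/\sqrt N)$, Assumption 1 holds with an absolute $B$ and $\zeta=0$.

The four numbers $\xi,\|u^1\|,\|u^2\|,\|u^3\|$ follow a closed continuous recursion. As $N\to\infty$, their initial values tend to $\xi_0=0$ and $\|u_0^j\|^2=1/3$. While $\|u_s\|\le1$, the recursion is

$$\xi_{s+1}=\xi_s-\eta\phi'(\xi_s)-\frac\eta2\sum_j\kappa_j'(\xi_s)\|u_s^j\|^2,\qquad u_{s+1}^j=(1-\eta\kappa_j(\xi_s))u_s^j.\tag{17}$$

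In this region the Hessian is diagonal up to a matrix of rank two. By bounded convergence, the limits of $\mathrm{Len}$ and $\Lambda$ can be computed along the deterministic orbit, and

$$\lim_N\Lambda(t)=\frac13\sum_j\log_+\big(1-\eta\kappa_j(\xi_t)\big).$$

**Part (a).** Take $\phi(\xi)=\cos(\xi+\epsilon)$ and $\kappa_j=1-(1+\frac1{4K})\vartheta$. Let $\tau$ be the first time at which $\xi_s>1$. Then $\tau\to\infty$ as $\epsilon\downarrow0$, and $\|u_\tau\|\le e^{-\eta\tau}$. Since $\kappa_j\ge-1/(4K)$,

$$\|u_s\|\le e^{-\eta\tau/2}\qquad(\tau\le s\le2K\tau).$$

The variable $\xi$ crosses $[1,2]$ in $O(1)$ steps, and then converges geometrically to $\pi-\epsilon$. Take $t=2\tau$. The limiting value of $\mathrm{Len}(t,Kt)$ tends to zero with $\epsilon$, while that of $\Lambda(t)$ equals $\log(1+\eta/(4K))$.

**Part (b).** Take $\phi(\xi)=\epsilon e^{-\xi}$ for $\xi\ge-1$, extended with bounded derivatives, and

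$$\kappa_j=\tfrac54(1-\vartheta)+\vartheta\cdot\big(\tfrac14+\sin(30\xi+2\pi j/3)\big).$$

Let $v_s=e^{\xi_s}/(\eta\epsilon)$. For sufficiently small fixed $\epsilon$, we prove by induction that

$$\|u_s\|\le e^{-\eta s/8},\qquad|v_{s+1}-v_s-1|\le3\epsilon.\tag{18}$$

Assume (18) at all times before $s$. If $\xi_s\le1$, every $\kappa_j$ has so far equaled $5/4$. The first bound follows, and the sum in (17) vanishes at time $s$.

If $\xi_s>1$, then $v_s\ge ev_0$. Comparing with the integral of $\sin(30\log(\eta\epsilon v)+2\pi j/3)$ over $[v_0,v_s]$ gives

$$\Big|\sum_{r<s}\sin(30\xi_r+2\pi j/3)\Big|\le\frac{v_s+v_0}{30}+O(\epsilon)s\le\Big(\frac1{10}+O(\epsilon)\Big)s.$$

Since $\kappa_j\ge\frac14+\sin(30\xi+2\pi j/3)$ everywhere, $\sum_{r<s}\kappa_j(\xi_r)\ge s/8$. This proves the first bound. Also $s\ge v_s/2$, so the last term in the recursion for $\xi$ has modulus at most $C\eta\exp(-e^{\xi_s}/(8\epsilon))\le\epsilon/v_s$.

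In both cases $|\xi_{s+1}-\xi_s-1/v_s|\le\epsilon/v_s$. Together with $1/v_s\le\epsilon$, this gives the second bound in (18).

The step length is therefore at most $2/t$ for large $t$. Once $\xi_t\ge2$, one of the three sines is at most $-1/2$. Hence $\lim_N\Lambda(t)\ge\frac13\log(1+\eta/4)$. $\square$

## D Proofs for two-layer networks

### D.1 Proof of Theorem 3

Let $G_i=\nabla_u^2L(y_i,\boldsymbol\Theta^{\mathsf T}x_i)$. The Hessian is

$$H(G)=\frac1n\sum_iG_i\otimes x_ix_i^{\mathsf T}.$$

By Assumption 2, $\nabla_uL$ is bounded, and $\nabla_u^2L$ is bounded and Lipschitz in $u$. Hence

$$\|\nabla\mathsf R\|_F\le C\frac{\|X\|}{\sqrt n},\qquad\|\nabla^2F\|\le C\frac{\|X\|^2}n,\qquad\|\nabla^2F(w)-\nabla^2F(w')\|_F\le C\frac{\|X\|^3}{n\sqrt d}\|w-w'\|.$$

These bounds give Assumption 1(a). Choosing $\eta_0$ with $\eta_0\|\nabla^2F\|\le1/2$ proves part (a).

For larger steps we need the following lemma, proved in Appendix D.2.

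**Lemma D.1.** *Let $X$ have independent standard Gaussian entries, with $n/d\to\delta$, and fix $K,\eta>0$. There is $\zeta_d\to0$ such that the following holds with probability tending to one. For all symmetric $m\times m$ matrices $G_i$ with $\|G_i\|\le K$, and all $u\in(0,1]$, the fraction of eigenvalues of $I-\eta H(G)$ in $[-u,u]$ is at most $2\sqrt{(2\delta+1)u}+\zeta_d$.*

Let $\Omega$ be the event that this conclusion holds and $\|X\|\le2(\sqrt n+\sqrt d)$. Then $\mathbb P(\Omega)\to1$. On $\Omega$, Assumption 1 holds with a fixed $B$ and $\zeta=\zeta_d$.

Couple the spherical initialization to a Gaussian one by normalizing its columns. The two initial matrices differ by $o_P(1)$ in Frobenius norm. By the Lipschitz bounds above, so do the iterates at any fixed time, and their values of $\lambda(A_t)/N$ differ by $o_P(1)$. We may therefore use the Gaussian initialization.

Apply Theorem 1 conditionally on the data, on $\Omega$, and take expectations. The gradients are bounded on $\Omega$, so (D1) and Jensen's inequality give

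$$\limsup_{d\to\infty}\mathbb E[\mathbf 1_\Omega\mathrm{Len}(t,T)]\le m^{-1/2}\sum_{s=t}^{T-1}g_s.$$

The complement of $\Omega$ contributes $o(1)$, because $\lambda(A_t)/N\le C\|X\|^2/n$ is uniformly integrable. Since $t\zeta_d\to0$, this proves (4). $\square$

### D.2 Proof of Lemma D.1

Fix $u$, and put $z=(1+iu)/\eta$ and $v=\operatorname{Im}z$. Let $\mathcal G=(H(G)-z)^{-1}$ and $s(G)=\operatorname{Tr}\mathcal G/(md)$. The fraction in the lemma is at most $2v\operatorname{Im}s(G)$.

**Step I. Deterministic weights.** Fix $G$. Let $\alpha\in\mathbb C^{m\times m}$ be the partial trace of $\mathcal G$ over $\mathbb R^d$, divided by $d$. Let $\mathcal G_i$ be the resolvent with sample $i$ removed. With $U_i=I_m\otimes x_i$, define

$$Q_i=\frac1nU_i^{\mathsf T}\mathcal GU_i,\qquad Q_i^0=\frac1nU_i^{\mathsf T}\mathcal G_iU_i.$$

Both matrices have norm at most $\|x_i\|^2/(nv)$, and $\|\alpha\|\le1/v$. The identity $I+z\mathcal G=H\mathcal G$ and the resolvent identity give

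$$I+z\alpha=\frac1d\sum_iG_iQ_i,\qquad Q_i^0G_iQ_i=Q_i^0-Q_i.$$

Given the other samples, the entries of $Q_i^0$ have variance $O(1/d)$. The difference $\mathcal G-\mathcal G_i$ has rank at most $m$ and norm at most $2/v$. Thus $Q_i^0=(d/n)\alpha+o(1)$ in $L^2$, uniformly in $i$ and $G$.

Multiplying the first identity on the left by $\alpha$ gives

$$\alpha+z\alpha^2=\frac n{d^2}\sum_i(Q_i^0-Q_i)+o_{L^1}(1).$$

It follows that $\mathbb E\|\alpha^2\|\le(2\delta+1)/(|z|v)+o(1)$. Now $|s(G)|$ is at most the spectral radius of $\alpha$, and hence at most $\|\alpha^2\|^{1/2}$. Since $v/|z|\le u$,

$$2v\,\mathbb E|s(G)|\le2\sqrt{(2\delta+1)u}+o(1).$$

**Step II. Uniformity.** On the set $\|X\|\le2(\sqrt n+\sqrt d)$, the map $X\mapsto\operatorname{Im}s(G)$ is $O(1/d)$-Lipschitz in Frobenius norm. Extend it to a bounded function on all matrices with the same Lipschitz constant. This changes its mean by $o(1)$. Gaussian concentration bounds the probability of an excess $\epsilon$ by $e^{-c\epsilon^2d^2}$.

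On the same set, $s(G)$ is $O(1)$-Lipschitz in $G$ for the norm $\max_i\|G_i\|$. An $\epsilon$-net for this norm has $e^{O(n)}$ points. A union bound therefore proves the estimate for all $G$ at the fixed value of $u$.

Finally, the eigenvalue count is monotone in $u$. Applying the estimate on a finite grid whose mesh tends to zero slowly enough completes the proof. $\square$

### D.3 Proof of Corollary 3.2

**Part (a).** Let $S_z=\alpha(z)G/(\delta+\alpha(z)G)$. For $\operatorname{Im}z>0$, equation (2) and its imaginary part give

$$\delta\,\mathbb ES_z=1+z\alpha(z),\qquad\delta\,\mathbb E|S_z|^2\le1.\tag{19}$$

By Corollary 3.1, $\alpha$ extends to $(-\infty,0)$, where it increases from $0$ to some $\chi\in(0,\infty]$. Fatou's lemma and uniform integrability extend (19) to this half-line.

Integrating the second bound over a compact interval $J\subset(0,\chi)$ gives

$$\mathbb E\int_J\Big(\frac{aG}{\delta+aG}\Big)^2da<\infty.$$

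The inner integral diverges if $\delta+aG$ vanishes on $J$. Hence, almost surely, $\delta+aG>0$ for all $a\in(0,\chi)$. Since $\mathbb P(G<0)>0$, this forces $\chi<\infty$.

Letting $z\uparrow0$ in (19) proves (6). Finiteness of $\mathbb ES^2$ gives $\delta+\chi G>0$ almost surely.

**Part (b).** On $(-\infty,0)$, the matrix $M(z)$ is continuous and strictly decreasing in the semidefinite order. It is positive definite near $-\infty$. As $z\uparrow0$, the variables $S_z$ converge to $S$ almost surely and are bounded in $L^2$. Hence

$$M(z)\to\frac\delta\chi\,\mathbb E[SV_{\rm H}V_{\rm H}^{\mathsf T}].$$

A negative root exists exactly when this limit has a negative eigenvalue.

**Part (c).** By (D2), $S$ is a function of $y$ and of the process $W$, which is independent of $(V_*,\varepsilon)$. Thus $S$ and $V_*$ are independent given $y$. If a negative root exists, parts (a) and (b) give

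$$\mathbb E[S\phi]=\mathbb ES-\mathbb E[SV_*^2]>\frac1\delta.$$

Since $\mathbb E\phi=0$, the Cauchy–Schwarz inequality and (6) yield

$$\frac1{\delta^2}<\operatorname{Var}(S)\,\mathbb E\phi^2\le\frac{\delta-1}{\delta^2}\cdot\frac1{\delta_{\sf alg}}.$$

This is $\delta>1+\delta_{\sf alg}$. $\square$
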